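# The Price of Computational Efficiency in Glass Box/Black Box Optimization

Claude

*Autonomous unpublished manuscript*

*We ask whether the number of simulation calls needed to optimize a glass box/black box model can be made independent of the glass box. The black box has $m$ bounded inputs and a Lipschitz Jacobian. The glass box has $n$ further variables and may be nonconvex. The goal is an approximate critical point of an exact penalty function. For fixed accuracy, Lipschitz constant, input radius and penalty weight, $O(m)$ calls always suffice, and local subproblem solves achieve this if exponentially many are allowed. We prove that efficient methods cannot do the same. For every multiple $n$ of $m$ up to $m2^m$, there are smooth problems on which any randomized method that sees the glass box through at most $2^m$ evaluations needs more than $n/12$ calls. Projected gradient descent solves them with $O(n)$ calls. Assuming the nonuniform exponential time hypothesis, an $\Omega(n)$ bound persists when the glass box is an explicit formula, for $n\le m2^{cm}$ and running time $2^{cm}$, with $c>0$ a constant. Under the same hypothesis, a black box made of sufficiently many units with $m_0$ inputs each can force efficient methods to make order $\epsilon^{-m_0}$ calls per unit, at tolerance $\epsilon$ per unit. This is the cost of tabulating every unit, whereas $O(\epsilon^{-2})$ calls suffice with unlimited computation.*

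Keywords: simulation, optimization, reduced models, evaluation complexity, lower bounds

## Introduction

Process models often combine a large system of algebraic equations with a few expensive simulations. The equations form the glass box, which is cheap to evaluate and differentiate. The simulations form the black box, and their calls dominate the cost of optimization.

The trust region filter (TRF) method of Eason and Biegler [1, 2] exploits this imbalance. It replaces the simulation by a reduced model and passes everything else to a nonlinear programming (NLP) solver. It is intended for fewer than a hundred black box inputs, together with up to tens of thousands of glass box variables. More inputs are expected to be tolerable if they belong to separate small simulations [2]. This suggests that the number of calls should be governed by the black box, however large the glass box may be. We determine whether that can be guaranteed.

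The available upper bounds leave the question open. The analyses of the filter method and its funnel variant [3] are asymptotic. Complexity bounds for nonconvex composite problems [4, 5] and for partially known gradients [6] are proportional to the initial optimality gap, which can grow with the glass box. For convex problems, gradient sliding [7] separates the costs of two components.

Known lower bounds concern information alone. Carmon et al. [8] showed that gradient descent is optimal in high dimension. Zhou et al. [9] extended this to $\mathbb R^m$ for every $m\ge7$, and Wu et al. [10] proved trade-offs between gradient and Hessian queries. Bounded domains of low dimension are studied in [11, 12]. No such argument can show dependence on the glass box when the black box inputs are bounded. The reason is the warm start idea of Vavasis [11]: one *global* subproblem solve removes the glass box from the bound.

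We show that the obstacle is computational. For methods whose glass box work is subexponential in $m$, the number of calls can be forced to grow linearly with $n$. This is unconditional when the glass box is accessed by evaluating it and its derivatives. For explicit formulas it holds under a standard complexity hypothesis. To our knowledge, this is the first separation between the simulation calls that are sufficient in principle and those that efficient methods need. Similar gaps are known for sample size in learning theory [13, 14]. From that work we borrow the idea of placing encoded solutions of hard problems in the expensive data.

The next section states the problem. We then give two algorithms, followed by the lower bounds and their extension to flow sheets with many small units. Proofs are in Appendices A–C.

## Background

Following [2], consider

$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad y=d(w),\tag{1}$$

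where $x=(w,y,z)\in\mathbb R^m\times\mathbb R^p\times\mathbb R^n$. The glass box functions $f,h,g$ are continuously differentiable, and $X=\{x:h(x)=0,\ g(x)\le 0\}$. A *call* returns $d(w)$ at any chosen $w\in\mathbb R^m$. Norms are Euclidean or the induced operator norms, and $B(a,r)$ is a closed ball. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants.

Feasibility and optimality are combined in the exact penalty function

$$\Phi(x)=f(x)+2\|y-d(w)\|.$$

Any other penalty weight is absorbed by rescaling $y$ and $d$. We assume that the Jacobian $\nabla d$ is $L$-Lipschitz, that $\|w\|\le D$ on $X$, and that the starting point $x_0\in X$ satisfies $\Phi(x_0)-\inf_X\Phi\le\Gamma$. For a tolerance $\epsilon\le LD$, set

$$u=LD/\epsilon,\qquad T=L\Gamma/\epsilon^2.$$

Thus $u$ measures the nonlinearity of the black box over its input range. The glass box enters through $T$, which can be arbitrarily large for fixed $u$.

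**Criticality.** Let $N_X(x)$ be the cone generated by the equality constraint gradients, with either sign, and the active inequality constraint gradients.

**Definition 1.** *A point $x\in X$ is $\epsilon$-critical if there are $\lambda$ with $\|\lambda\|\le2$ and $\zeta\in N_X(x)$ such that*

$$\nabla f(x)+(-\nabla d(w)^T\lambda,\ \lambda,\ 0)+\zeta$$

*has zero $y$-block and norm at most $\epsilon$, and $2\|y-d(w)\|-\lambda^T(y-d(w))\le\epsilon^2/L$.*

If $\|\lambda\|\le1$, then $\|y-d(w)\|\le\epsilon^2/L$, and $x$ is an approximate Karush–Kuhn–Tucker (KKT) point of (1). Otherwise $x$ may be an infeasible, nearly stationary point of the penalty function.

**Additive problems.** The upper bounds hold for (1). The lower bounds already hold for the special case

$$\min\ F(w,z)=f_0(w,z)+d(w),\qquad (w,z)\in X_0,\tag{2}$$

where $X_0$ is a product of balls. This is (1) with $p=1$, $f=f_0+y$ and $y$ free. Here $\lambda=-1$, so an $\epsilon$-critical point satisfies the usual KKT test

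$$\operatorname{dist}\big(0,\ \nabla F(w,z)+N_{X_0}(w,z)\big)\le\epsilon.\tag{3}$$

Conversely, (3) and $y=d(w)$ imply $\epsilon$-criticality.

**Methods.** Methods may be adaptive and randomized. A method *solves* a family of problems if it returns an $\epsilon$-critical point of each member with probability at least $2/3$. Bounds on its resources apply to every run.

## Proposed Algorithms

Fix the sampling radius $\sigma=\epsilon/(34L)$. A triple $M=(c,v,J)$ defines the reduced model $r_M(w)=v+J(w-c)$. We call $M$ *accurate at $\bar w$* if

$$\|c-\bar w\|\le\sigma,\qquad\|v-d(c)\|\le L\sigma^2,\qquad\|J-\nabla d(c)\|\le L\sigma.\tag{4}$$

This is a form of the fully linear property on a sampling region used in [2]. Forward differences with step $\sigma/\sqrt m$ use $m+1$ calls and have Jacobian error at most $L\sigma/2$. The subproblem is

$$\min_{x\in X}\ \Phi_M(x)=f(x)+2\|y-r_M(w)\|+3L\|w-c\|^2.\tag{5}$$

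A point $x\in X$ is *stationary* for (5) if

$$\nabla f(x)+(6L(w-c)-J^T\lambda,\ \lambda,\ 0)+\zeta=0$$

for some $\zeta\in N_X(x)$ and some $\lambda$ with $\|\lambda\|\le2$ and $\lambda^T(y-r_M(w))=2\|y-r_M(w)\|$.

A *local solve* returns a stationary point no worse than its starting point. A *global solve* returns a stationary global minimizer. We assume that the solves requested below succeed, as is possible under compact level sets and a constraint qualification.

**Algorithm 1.** Start with $k=0$.

1. *Model:* Use $m+1$ calls to build $M=(c,v,J)$ accurate at $w_k$.
2. *Subproblem:* Find a stationary point $x_{k+1}$ of (5) with $\Phi_M(x_{k+1})\le\Phi_M(x_k)+L\sigma^2$.
3. *Termination:* If $\|w_{k+1}-c\|\le4\sigma$, return $x_{k+1}$. Otherwise increase $k$ and go to Step 1.

This is a standard prox-linear iteration [4]. It resembles the TRF method, with a penalty and a proximal term replacing the filter and trust region.

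The second algorithm solves in advance every subproblem that the black box could later produce. It also lets these subproblems share their solutions.

**Algorithm 2.**

1. *Model set:* Build the forward difference model $r_0(w)=d(0)+J_0w$. Let $\mathcal M$ consist of all triples $(c,\ r_0(c)+v',\ J_0+J')$, where $c$, $v'$ and $J'$ range over minimal nets of the balls of radii $D$, $LD^2$ and $2LD$ about the origin. The covering radii are $\sigma$, $L\sigma^2$ and $L\sigma/2$, respectively.
2. *Pool:* For each $M\in\mathcal M$, obtain $x_M$ by a local solve of (5) from $x_0$.
3. *Exchange:* While some $M,M'$ satisfy $\Phi_M(x_{M'})<\Phi_M(x_M)-L\sigma^2$, replace $x_M$ by the result of a local solve for $M$ started at $x_{M'}$.
4. *Optimization:* Run Algorithm 1 from any pool point, choosing $M\in\mathcal M$ and $x_{k+1}=x_M$.

**Theorem 1.** *Each of the following procedures returns an $\epsilon$-critical point of (1).*

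*(a) Algorithm 1 with local solves, using $O(m(1+T))$ calls.*

*(b) One global solve followed by Algorithm 1, using $O(mu^2)$ calls.*

*(c) Algorithm 2, using $O(mu^2)$ calls and at most $(Cu)^{mp+m+2p}(T+u^2)$ local solves.*

Part (a) is the usual descent estimate, and (b) is a warm start in the manner of [11]. Part (c) shows that global optimization over the $n$ glass box variables is unnecessary. Its number of local solves is exponential only in the dimensions of the black box. We next show that some such exponential is unavoidable.

## Lower Bounds

We say that a family of additive problems has *size $(m,N,U)$* if its members satisfy

$$L=\epsilon=1,\qquad n=mN,\qquad D=U,\qquad \Gamma=252\,U^2N,$$

and $\nabla f_0$ is $CU^2$-Lipschitz on $X_0$. Other values of $L$ and $\epsilon$ follow by scaling.

Such a family can be solved with $O(mU^2)$ calls by Theorem 1. It can also be solved by projected gradient descent with forward differences for $d$. The standard descent estimate for that method gives $O(U^4N)$ glass box gradients and $O(U^4n)$ calls. For constant $U$, the two call counts are $O(m)$ and $O(n)$.

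### Glass boxes accessed by evaluation

A *glass box evaluation* returns $f_0$ and all its available derivatives at one point. Evaluations inside an NLP solver are counted. All other computation is free.

**Theorem 2.** *Let $m\ge1$, $\rho\ge2$ and $1\le N\le\rho^m$. There is a family of size $(m,N,U)$, with $U\le C\rho^3$, for which the following holds. Every method that solves the family, and accesses $f_0$ only through at most $\rho^m$ evaluations, needs more than $n/12$ calls.*

Take $\rho=2$ and a sufficiently large constant $u$. Consider additive problems whose glass box curvature is at most a large constant times $L$, with $C\le T\le2^m/C$. Among methods limited to $2^m$ evaluations, the optimal number of calls is then

$$\Theta(mT)=\Theta(mL\Gamma/\epsilon^2),$$

while $O(m)$ calls suffice without that limit. Rebuilding a linear model at every iteration is therefore optimal in this range. No choice of reduced model, sample geometry or sample reuse improves the order.

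### Glass boxes given as formulas

A solver could also analyze the equations symbolically, so we now give it the complete model. Let $\psi$ be the $C^2$ spline

$$\psi(t)=1-10t^3+15t^4-6t^5\qquad(0\le t\le1),\tag{6}$$

extended by $1$ for $t\le0$ and by $0$ for $t\ge1$. A family is *explicit* if each $f_0$ is supplied as a list of $\operatorname{poly}(m,N)$ operations $+,-,\times,\div,\psi$ with rational constants, and $f_0,\nabla f_0$ are computable in polynomial time.

Methods are now randomized Turing machines, possibly nonuniform. A call submits a rational $w$ and a number of digits $\nu$, at most the running time, and receives $\lfloor2^\nu d(w)\rfloor$.

The *nonuniform exponential time hypothesis* (ETH) is the circuit version of the hypothesis in [15]. It states that, for some $\gamma>0$ and infinitely many $\ell$, no circuit of size $2^{\gamma\ell}$ decides 3-SAT on $\ell$ variables.

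**Theorem 3.** *For large $m$ and $1\le N\le2^m$, there are explicit families of size $(m,N,U)$, with $U$ an absolute constant, that have the following properties.*

*(a) Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $N=N(m)$ be polynomially bounded. No polynomial-time method solves these families for all large $m$ with at most $N/6$ calls, even if calls also return derivatives.*

*(b) Assume nonuniform ETH. There is $c>0$ such that, for any $N=N(m)\le2^{cm}$, no method with running time $2^{cm}$ solves these families for all large $m$ with at most $cn$ calls.*

In particular, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time method has a call bound that is polynomial in $m$ and $u$ alone.

### Flow sheets with many small units

Suppose that $d(w)=\sum_{i=1}^Kd_i(w^i)$ in (2). Each unit has $m_0$ inputs, an $L$-Lipschitz gradient, and domain $\|w^i\|\le D/\sqrt K$. A *pass* calls each unit once. The parameter $u$ is unchanged if it is computed from the radius $D/\sqrt K$ and tolerance $\epsilon/\sqrt K$ of a single unit.

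Two bounds are independent of both $K$ and the glass box.

- A forward difference model costs $m_0+1$ passes, so Theorem 1(b) gives $O(m_0u^2)$ passes.
- One may tabulate the values and forward differences of each unit on a $\sigma/\sqrt K$-net. This costs $(Cu)^{m_0}$ passes and supplies a model satisfying (4) at every point, so descent needs no further calls.

For $m_0\ge3$, tabulation is much more expensive. Nevertheless, efficient methods cannot improve its exponent.

**Theorem 4.** *Assume nonuniform ETH, and fix $m_0\ge1$. There is $c>0$ with the following property. For perfect squares $K$, let $m=Km_0$ and choose integers $2\le\rho(K)\le2^{cK}$. There are explicit $K$-unit families of size $(m,\rho^{m_0},C\rho)$ that no method with running time $2^{cm}$ solves, for all large such $K$, with at most $c\rho^{m_0}$ passes. This holds even if calls also return derivatives.*

Since $u=C\rho$, the lower bound is $c(u/C)^{m_0}$. The number of units need only be logarithmic in $u$.

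### Idea of the construction

The glass box contains $N$ blocks of variables. Each block has a target that is easy to recognize but hard to find. The glass box draws $w$ toward a cell assigned to the first block that is off its target. In that cell, the gradient of the black box points to the target.

Descent therefore solves the blocks one at a time, and there is no critical point until all are solved. A method that makes few calls must neglect some cell. It has then found that cell's target essentially unaided.

## Conclusions

A call count independent of the glass box is achievable with local NLP solves alone. In the worst case, keeping it polynomial in $m$ requires glass box work exponential in $m$. This is unconditional in the evaluation model and follows from nonuniform ETH for explicit formulas. In the ranges stated above, methods that avoid this work cannot improve on repeated linear modeling. For many small units, they cannot guarantee a bound independent of the glass box that improves on tabulation.

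These are worst-case statements. The hard models are artificial, and the constants are large and not optimized. Nonconvexity is essential: if $f$ and $X$ are convex, local solves are global and Theorem 1(b) applies. It remains to identify nonconvex structures in process models that give the same benefit.

## Literature Cited

1. Eason JP, Biegler LT. A trust region filter method for glass box/black box optimization. *AIChE J.* 2016;62:3124–3136.
2. Eason JP, Biegler LT. Advanced trust region optimization strategies for glass box/black box models. *AIChE J.* 2018;64:3934–3943.
3. Hameed G, Chen T, del Rio Chanona A, Biegler LT, Short M. A trust-region funnel algorithm for gray-box optimization. arXiv:2511.18998.
4. Drusvyatskiy D, Paquette C. Efficiency of minimizing compositions of convex functions and smooth maps. *Math Program.* 2019;178:503–558.
5. Garmanjani R, Júdice D, Vicente LN. Trust-region methods without using derivatives: worst case complexity and the nonsmooth case. *SIAM J Optim.* 2016;26:1987–2011.
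6. Chayti EM, Mirrokni A, Jaggi M. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871.
7. Lan G. Gradient sliding for composite optimization. *Math Program.* 2016;159:201–235.
8. Carmon Y, Duchi JC, Hinder O, Sidford A. Lower bounds for finding stationary points I. *Math Program.* 2020;184:71–120.
9. Zhou H, Liu C, Suzuki T. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
10. Wu W, Zhang H, Zhang C, et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.
11. Vavasis SA. Black-box complexity of local minimization. *SIAM J Optim.* 1993;3:60–80.
12. Bubeck S, Mikulincer D. How to trap a gradient flow. *SIAM J Comput.* 2024;53:803–824.
13. Decatur SE, Goldreich O, Ron D. Computational sample complexity. *SIAM J Comput.* 1999;29:854–879.
14. Servedio RA. Computational sample complexity and attribute-efficient learning. *J Comput Syst Sci.* 2000;60:161–178.
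15. Impagliazzo R, Paturi R. On the complexity of $k$-SAT. *J Comput Syst Sci.* 2001;62:367–375.
16. Spielman DA. Linear-time encodable and decodable error-correcting codes. *IEEE Trans Inf Theory.* 1996;42:1723–1731.
17. Valiant LG, Vazirani VV. NP is as easy as detecting unique solutions. *Theor Comput Sci.* 1986;47:85–93.
18. Schrijver A. *Theory of Linear and Integer Programming.* Wiley; 1986: Chapter 10.
19. Ko KI. On self-reducibility and weak P-selectivity. *J Comput Syst Sci.* 1983;26:209–221.
20. Adleman L. Two theorems on random polynomial time. *Proc 19th IEEE FOCS.* 1978:75–83.

## Appendix A: Proof of Theorem 1

Let $M$ be accurate at $w_k$, and write $\delta=\|w-c\|$. By (4),

$$\|r_M(w)-d(w)\|\le L(\sigma^2+\sigma\delta+\delta^2/2)\le L(\delta^2+\tfrac32\sigma^2).$$

Consequently,

$$\Phi(x)\le\Phi_M(x)-L\delta^2+3L\sigma^2,\qquad\Phi_M(x_k)\le\Phi(x_k)+8L\sigma^2.$$

Step 2 of Algorithm 1 now gives

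$$\Phi(x_{k+1})\le\Phi(x_k)-L\|w_{k+1}-c\|^2+12L\sigma^2.$$

Every nonterminal iteration therefore decreases $\Phi$ by at least $4L\sigma^2$.

At termination, use the subproblem multipliers in Definition 1. Only the $w$-block of the residual can be nonzero, and its norm is at most

$$2\|J-\nabla d(w)\|+6L\|w-c\|\le10L\sigma+24L\sigma=\epsilon.$$

Also,

$$2\|y-d(w)\|-\lambda^T(y-d(w))\le4\|r_M(w)-d(w)\|\le70L\sigma^2\le\epsilon^2/L.$$

This proves (a).

On $B(0,D)$ we have $\|r_0-d\|\le LD^2$, and $\|r_M-r_0\|\le5LD^2$ for $M\in\mathcal M$. Hence

$$|\Phi_M-\Phi|\le24LD^2\quad\text{on }X,\tag{A1}$$

both for $M\in\mathcal M$ and for $M=(0,d(0),J_0)$. A global solve for the latter model leaves a gap of at most $48LD^2$ in $\Phi$. Part (a) then gives (b).

For (c), a norm ball of radius $r$ in dimension $q$ has an $r'$-net of size at most $(1+2r/r')^q$. Thus $|\mathcal M|\le(Cu)^{mp+m+2p}$. Each exchange lowers $\Phi_M(x_M)$ by at least $L\sigma^2$. By (A1), each $M$ undergoes at most $(\Gamma+48LD^2)/(L\sigma^2)$ exchanges, which bounds the number of local solves. When the exchanges stop,

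$$\Phi_M(x_M)\le\Phi_M(x_{M'})+L\sigma^2\quad\text{for all }M,M'\in\mathcal M.\tag{A2}$$

In Step 4, choose a net point $c$ within $\sigma$ of $w_k$ and take forward differences there. The value is within $LD^2$ of $r_0(c)$, and the computed Jacobian is within $2LD$ of $J_0$. Rounding to the nets gives an accurate model $M\in\mathcal M$. Since $x_k$ is in the pool, (A2) shows that $x_M$ is admissible in Step 2 of Algorithm 1.

Finally, (A1) and (A2) show that $\Phi$ varies by at most $49LD^2$ over the pool. There are therefore $O(D^2/\sigma^2)=O(u^2)$ iterations. ∎

## Appendix B: The Hard Problems

On $[0,1]$ we have $\psi'(t)=-30t^2(1-t)^2$, $\psi(t)\ge(1-t)^3$ and $1-\psi(t)\ge t^3$. It follows that

$$|\psi'|\le2,\qquad|\psi''|\le6,\qquad|\psi'|\le15\sqrt{\psi(1-\psi)},\qquad\psi'\le-1\ \text{ on }[\tfrac14,\tfrac34].$$

Let $A\ge1$, $\rho\ge2$ and $N\le\rho^m$. Put

$$R=200A,\qquad U=6\rho R,\qquad H=7U^2.$$

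By volume comparison, a maximal $4R$-separated subset of $B(0,4\rho R)$ has at least $\rho^m$ points. After rounding, we obtain centers $c_1,\dots,c_N\in B(0,5\rho R)$ that are at least $3R$ apart. Their coordinates are rational, with $O(\log(m\rho R))$ bits. *Cell $t$* is the open ball of radius $3R/2$ about $c_t$. The cells are disjoint.

### The black box

Take *targets* $a_t\in B(0,A)$ and *hints* $b_t$ with $\|b_t-a_t\|\le1$. Define

$$d(w)=-\sum_{t=1}^N\psi\!\left(\frac{\|w-c_t\|^2}{R^2}-1\right)b_t^T(w-c_t).\tag{B1}$$

Term $t$ is supported inside cell $t$. Let $W=B(0,U)$.

**Lemma 1.** *The gradient of $d$ is $1$-Lipschitz, and $|d|\le R^2$. For all $t$ and $w$, with $q=w-c_t$,*

$$(q+\nabla d(w))^T(q-a_t)\ge\tfrac12\|q-a_t\|^2-\tfrac12.\tag{B2}$$

*Proof.* On the support of term $t$ we have $\|q\|\le\sqrt2R$. There the cutoff has gradient norm at most $4\sqrt2/R$ and Hessian norm at most $52/R^2$. Since $\|b_t\|\le2A$, the product rule gives

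$$|d|\le R^2,\qquad\|\nabla d\|\le18A,\qquad\|\nabla^2d\|\le170A/R<1.$$

Let $V=\|q-a_t\|$. If $\|q\|\le R$, then $\nabla d(w)=-b_t$, and the left side of (B2) is at least $V^2-V\ge(V^2-1)/2$. Otherwise $V\ge199A$, and the left side is at least $V^2-19AV\ge V^2/2$. ∎

**Version with $K$ units.** Let $m=Km_0$ and $N\le\rho^{m_0}$. Suppose that $b_t=a_t$ and that every unit block satisfies $\|a_t^i\|\le A/\sqrt K$. Choose centers $\bar c_t\in\mathbb R^{m_0}$ as above. Let $\bar d_i$ be the function (B1) in dimension $m_0$, with these centers and with targets and hints $\sqrt K\,a_t^i$. Put

$$d(w)=\frac1K\sum_{i=1}^K\bar d_i(\sqrt K\,w^i),\qquad c_t=\frac{(\bar c_t,\dots,\bar c_t)}{\sqrt K},\qquad W=B(0,U/\sqrt K)^K.$$

The Hessian of $d$ is block diagonal, and (B2) is the average of its versions for the $\bar d_i$. Thus Lemma 1 still holds. A call to unit $i$ is *in cell $t$* if $\sqrt K\,w^i$ lies in the cell about $\bar c_t$.

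In both versions, $W\subseteq B(0,U)$, and $W$ contains $0$ and every $c_t+a_t$.

### The glass box

Let $z=(z_1,\dots,z_N)$ with $z_t\in\mathbb R^m$, and let $X_0=W\times B(0,A)^N$. Define

$$s_t=\psi\!\left(\frac{\|z_t-a_t\|^2-16}{20}\right),\qquad\beta_t=\psi\!\left(\frac{\|z_t-a_t\|^2}{64}\right),$$

$$Q_t=\tfrac12\|w-c_t\|^2+\tfrac12\|w-c_t-z_t\|^2.$$

With $P_0=1$, $P_t=s_1\cdots s_t$ and $\pi_t=P_{t-1}(1-s_t)$, set

$$f_0=\sum_{t=1}^N\pi_tQ_t-32H\sum_{t=1}^N\beta_t.\tag{B3}$$

We have $\sum_t\pi_t\le1$, and $0\le Q_t\le H$ on $X_0$. Both $s_t$ and $\beta_t$ vanish when $\|z_t-a_t\|\ge8$. The argument below examines the first unfinished block, as is done for the chain functions of [8].

**Lemma 2.** *With $x_0=0$, these problems have size $(m,N,U)$. Every point satisfying (3) with $\epsilon=1$ has $\|z_t-a_t\|\le4$ for all $t$.*

*Proof.* **Gap.** We have $\Phi(0)\le H+2R^2$ and $\inf\Phi\ge-32HN-R^2$. The gap is therefore at most $36HN=252U^2N$.

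**Curvature.** Let primes denote derivatives along a unit vector whose $z_i$-block is $v_i$. On $X_0$, the quantities $Q_t,Q_t',Q_t''$ are $O(H)$. Also,

$$|s_i'|\le C\sqrt{s_i(1-s_i)}\,\|v_i\|,\qquad|s_i''|+|\beta_i''|\le C\|v_i\|^2.$$

Each $\pi_t$ is affine in each $s_i$, and

$$\sum_t\left|\frac{\partial\pi_t}{\partial s_i}\right|\le2P_{i-1},\qquad\sum_t\left|\frac{\partial^2\pi_t}{\partial s_i\partial s_l}\right|\le2\prod_{r<l,\ r\ne i}s_r\quad(i<l).$$

The last product, multiplied by $\sqrt{s_i}$, is at most $\sqrt{P_{i-1}P_{l-1}}$. By Cauchy–Schwarz, $Z=\sum_i\sqrt{\pi_i}\,\|v_i\|\le1$. Hence

$$\sum_t|\pi_t'|\le CZ,\qquad\sum_t|\pi_t''|\le C(1+Z^2).$$

The product rule gives $|f_0''|=O(H)$, uniformly in $m$ and $N$.

**Critical points.** Write $x=(w,z)$. Since $X_0$ is convex, (3) implies

$$\nabla F(x)^T(x-x')\le\|x-x'\|\quad\text{for all }x'\in X_0.\tag{B4}$$

Suppose that $t$ is the first index with $Y=\|z_t-a_t\|>4$, and put $q=w-c_t$. Then $s_i=1$ for $i<t$. With the other $z$-blocks held fixed,

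$$F=(1-s_t)Q_t+s_t\widetilde Q(w)-32H\beta_t+d(w)+\text{constant},$$

where $0\le\widetilde Q\le H$ on $W$.

If $Y<6$, obtain $x'$ by replacing $z_t$ with $a_t$. We have $Y^2/64\in[\frac14,\frac34]$ and $\|q-z_t\|\le H$. The terms from $\beta_t$, $s_t$ and $Q_t$ give, in that order,

$$\frac{\nabla F(x)^T(x-x')}{Y}\ge HY-\frac{HY}5-H>1.$$

This contradicts (B4).

If $Y\ge6$, then $s_t$ and its gradient vanish. Obtain $x'$ by replacing $(w,z_t)$ with $(c_t+a_t,a_t)$, and let $V=\|q-a_t\|$. The $\beta_t$ term contributes nonnegatively, so (B2) gives

$$\begin{aligned}\nabla F(x)^T(x-x')&\ge(q+\nabla d(w))^T(q-a_t)+\|q-z_t\|^2\\&\ge\tfrac12V^2+(V-Y)^2-\tfrac12\\&\ge\tfrac15(V^2+Y^2)-\tfrac12.\end{aligned}$$

Since $\|x-x'\|=\sqrt{V^2+Y^2}\ge6$, this again contradicts (B4). ∎

## Appendix C: Proofs of Theorems 2–4

### Removing one hint

Draw the targets independently. Independently of them, draw $\tau$ uniformly from $\{1,\dots,N\}$. The *decoy run* of a method uses the same glass box as the true run, but replaces $b_\tau$ by an independent random vector $\tilde b$. This run is stopped if it would exceed the method's resource bounds. Values returned by a single black box are clipped to $[-R^2,R^2]$, which does not affect true runs.

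We use two schemes.

- **Noisy hints.** There is one unit, and calls return values only. Set $b_t=a_t+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,I/(2m))$ vectors conditioned on $\|\xi_t\|\le1$. For an integer $1\le j\le m$, take $\tilde b\sim\mathcal N(0,(4A^2/j)I)$ and
$$\Lambda=2(8eA^2m/j)^{j/2}.$$
This expression increases with real $j\in(0,m]$. For $j=0$, take $\tilde b=0$ and $\Lambda=1$.
- **Exact hints.** There are $K\ge1$ units, whose calls are counted individually and may return derivatives. Here $b_t=a_t\in\{\pm\eta\}^m$ for a fixed $\eta\le A/\sqrt m$. For an integer $j\ge0$, take $\tilde b$ uniform on $\{\pm\eta\}^m$ and $\Lambda=2^{jm_0}$.

**Lemma 3.** *Suppose that a method solves the problems of either scheme with at most $(j+1)N/6$ calls. Its decoy run returns a point with $\|z_\tau-a_\tau\|\le4$ with probability at least $1/(2\Lambda)$.*

*Proof.* Let $E$ be the event that the method makes at most $j$ calls in cell $\tau$ and returns such a point. The true run is independent of $\tau$, and each call lies in at most one cell. Markov's inequality and Lemma 2 give

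$$\Pr_{\rm true}(E)\ge\tfrac23-\tfrac16=\tfrac12.$$

Now fix $\tau$, the glass box, the other hints and the method's random choices. It suffices to prove that $\Pr_{\rm true}(E)\le\Lambda\Pr_{\rm decoy}(E)$. For $j=0$, the two runs coincide on $E$.

For exact hints, suppose that $E$ occurs in the true run. At most $j$ units are called in cell $\tau$. With probability at least $2^{-jm_0}$, the decoy agrees with $a_\tau$ on those units, and then the runs coincide.

For noisy hints, let $b$ be the hint used in cell $\tau$. A call there depends on $b$ only through $b^T(w-c_\tau)$. Stop the run before answering a $(j+1)$st such call. Orthonormalize the vectors $w-c_\tau$ as they arrive, omitting dependent ones. At the end, complete them by a fixed rule to $j$ orthonormal vectors $o_1,\dots,o_j$.

Put $Y_i=b^To_i$. Each $o_i$ is determined by $Y_1,\dots,Y_{i-1}$. Moreover, $E=\{Y\in\mathcal A\}$ for a set $\mathcal A\subseteq\mathbb R^j$ that is the same in both runs.

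If $b\sim\mathcal N(a,s^2I)$, then $Y_i$ has conditional law $\mathcal N(a^To_i,s^2)$ given its predecessors. This follows by induction from the independence of orthogonal Gaussian components. Before conditioning on $\|\xi_\tau\|\le1$, the true density of $Y$ is thus at most $(m/\pi)^{j/2}$. The conditioning event has probability at least $1/2$ by Markov's inequality, and it implies $\|Y\|\le2A$. Hence

$$\Pr_{\rm true}(E)\le2(m/\pi)^{j/2}\operatorname{vol}\big(\mathcal A\cap B(0,2A)\big).$$

On $B(0,2A)$, the decoy density is at least $(j/(8\pi eA^2))^{j/2}$. The ratio of the two bounds is $\Lambda$. ∎

### Proof of Theorem 2

Take $A=10^5\rho^2$, so that $U=O(\rho^3)$. Draw the targets uniformly from $B(0,A)$, and use noisy hints with $j=\lfloor m/2\rfloor$. Then $\Lambda\le2(7A)^{m/2}$. Suppose that a method solves the family with at most $mN/12\le(j+1)N/6$ calls.

Modify its decoy run by setting $s_\tau$ and $\beta_\tau$ identically to zero in (B3). The modified run is independent of $a_\tau$. Its glass box evaluations and its output specify at most $\rho^m+1\le2\rho^m$ values of $z_\tau$. Each lies within distance $8$ of $a_\tau$ with probability at most $(8/A)^m$.

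If none does, the modified and unmodified decoy runs coincide, and neither finds $a_\tau$. Lemma 3 therefore gives

$$1\le4\Lambda\rho^m(8/A)^m\le8\,(448\rho^2/A)^{m/2}<1,$$

a contradiction. ∎

### Explicit glass boxes

We use three published facts.

1. **Codes [16].** There is $\delta>0$ such that, for all large $m$ and all $\ell\le\delta m$, there are polynomial-time maps $\mathrm{Enc}:\{0,1\}^\ell\to\{\pm1\}^m$ and $\mathrm{Dec}:\{\pm1\}^m\to\{0,1\}^\ell$. The decoder recovers $\alpha$ from any word differing from $\mathrm{Enc}(\alpha)$ in at most $\delta m$ places. Intermediate lengths are obtained by padding.
2. **Isolation [17].** One can add polynomially many random parity constraints to a satisfiable formula on $\ell$ variables so that exactly one solution remains with probability $\Omega(1/\ell)$.
3. **Small solutions [18].** A solvable system of linear equations and strict or weak inequalities in $m$ unknowns, with $k$-bit integer coefficients, has a rational solution of bit size $\operatorname{poly}(m,k)$.

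Let $\mathcal U_\ell$ be the set of Boolean circuits on $\ell$ variables that have size at most $\ell^4$ and exactly one satisfying assignment. Set

$$A=\lceil32/\sqrt\delta\,\rceil,\qquad\eta=A/\lceil\sqrt m\,\rceil.$$

For $\ell\le\delta m$ and circuits $\varphi_1,\dots,\varphi_N\in\mathcal U_\ell$ with solutions $\alpha_t$, use the targets $a_t=\eta\,\mathrm{Enc}(\alpha_t)$.

**Lemma 4.** *Given the circuits and centers, but not the solutions, one can write down (B3) in polynomial time using $+,-,\times,\div,\psi$. One can also evaluate $f_0$ and $\nabla f_0$ in polynomial time. If $\|z_t-a_t\|<8$, then $\mathrm{Dec}(\operatorname{sign}z_t)=\alpha_t$.*

*Proof.* If $\|z_t-a_t\|<8$, at most $256/\eta^2\le\delta m$ coordinates of $z_t$ differ from those of $a_t$ by $\eta/2$ or more. Thresholding $z_t$ at any level in $[0,\eta/2]$ and decoding therefore gives $\alpha_t$.

To evaluate $s_t$ and $\beta_t$, decode the signs of $z_t$ and test the result in $\varphi_t$. If it passes, uniqueness identifies $a_t$. If it fails, then $\|z_t-a_t\|\ge8$, so both functions and their gradients are zero.

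It remains to remove the sign tests from the formula. Let $\vartheta=\eta/(8(m+1))$. For $i=0,\dots,m$ and scalar $v$, define

$$\mathrm{bit}_i(v)=\psi(v/\vartheta-4i-1),$$

$$\mathrm{guard}_i(v)=\psi(v/\vartheta-4i)+1-\psi(v/\vartheta-4i-2).$$

The guard lies in $[0,1]$ and vanishes whenever the bit is fractional. It equals $1$ unless $v/\vartheta\in(4i,4i+3)$.

Let $\omega_i$ be the product of $\mathrm{guard}_i$ over the $m$ coordinates of $z_t$. The $m+1$ exceptional intervals are disjoint, so some $\omega_i$ equals $1$. Whenever $\omega_i>0$, the bits are Boolean and represent thresholding at a level in $[0,\eta/2]$, with bit $1$ read as sign $-1$.

Write Dec, Enc and $\varphi_t$ as arithmetic circuits, using multiplication for AND and $1-v$ for NOT. Let $\hat\alpha_i$ be the decoded vector for index $i$, and let $\hat a_i=\eta\,\mathrm{Enc}(\hat\alpha_i)$. Then

$$\beta_t=\frac{\sum_i\omega_i\,\varphi_t(\hat\alpha_i)\,\psi(\|z_t-\hat a_i\|^2/64)}{\sum_i\omega_i}.$$

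Indeed, the decoding argument above shows that every term with $\omega_i>0$ equals $\omega_i\beta_t$. The denominator is at least $1$. The same construction gives $s_t$. ∎

**Lemma 5.** *Suppose that a method with running time $S$ solves these explicit problems, under either hint scheme, with at most $(j+1)N/6$ calls. Then, for large $\ell\le\delta m$, 3-SAT on $\ell$ variables has circuits of size $\Lambda\cdot\operatorname{poly}(S,N,m,\log\rho)$.*

*Proof.* Take any distribution on $\mathcal U_\ell$, and draw $\varphi_1,\dots,\varphi_N$ independently from it. By Lemmas 3 and 4, decoding the output of the decoy run gives $\alpha_\tau$ with probability at least $1/(2\Lambda)$.

The circuit $\varphi_\tau$ is independent of $\tau$, the other circuits, all hints used in the decoy run, and the method's random choices. By averaging, we can fix these other data and retain the same success probability over $\varphi_\tau$.

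The fixed hints can be stored with few bits. Exact hints are already rational. A noisy hint or Gaussian decoy affects the clipped, rounded answers only through signs of affine forms with $\operatorname{poly}(S,m,\log\rho)$-bit integer coefficients. By Fact 3, a rational vector of polynomial size gives the same signs for all such forms. Substituting it changes no run, whatever the input $\varphi_\tau$.

We thus have a circuit of size $\operatorname{poly}(S,N,m,\log\rho)$ that takes $\varphi_\tau$, writes the glass box, simulates the decoy run and decodes the output. It succeeds on a fraction at least $1/(2\Lambda)$ of the chosen distribution.

Now use a greedy covering argument, as in [19]. Repeatedly apply this construction to the uniform distribution on the members of $\mathcal U_\ell$ that remain unsolved. Since $\log|\mathcal U_\ell|=\operatorname{poly}(\ell)$, a list of $\Lambda\operatorname{poly}(\ell)$ circuits solves all of $\mathcal U_\ell$.

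For large $\ell$, a 3-CNF formula with isolation constraints has a circuit of size at most $\ell^4$. Apply Fact 2, run the list, and verify each proposed assignment. This finds a solution of a satisfiable formula with probability $\Omega(1/\ell)$ and never accepts an unsatisfiable one. There are $2^{O(\ell^3)}$ formulas. After polynomially many repetitions, a union bound therefore gives one choice of random bits that works for all of them [20]. ∎

### Proofs of Theorems 3 and 4

For each large $\ell$, choose $m$ with $\ell\le\delta m\le2\ell$. This remains possible when $m$ must be $m_0$ times a perfect square. For Theorem 3, take $\rho=2$, and let the family contain all the explicit single-unit problems above, with any admissible hints.

*Theorem 3(a).* Use exact hints with $K=1$ and $j=0$. Then $\Lambda=1$, and $S$ and $N$ are polynomial in $\ell$. Lemma 5 gives polynomial-size circuits for 3-SAT, so $\mathrm{NP}\subseteq\mathrm{P/poly}$.

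*Theorem 3(b).* Let $c<1/6$, and use noisy hints with $j=\lfloor6cm\rfloor$. Then $cmN\le(j+1)N/6$ and

$$\Lambda\le2\left(\frac{4eA^2}{3c}\right)^{3cm}.$$

Since $S,N\le2^{cm}$ and $m\le2\ell/\delta$, Lemma 5 gives circuits of size $2^{O(c\log(1/c))\ell}\operatorname{poly}(\ell)$ for all large $\ell$. For sufficiently small $c$, this contradicts nonuniform ETH.

*Theorem 4.* Use the $K$-unit version with exact hints and $N=\rho^{m_0}\le2^{cm}$. Here $U=1200A\rho=C\rho$. A method using at most $cN$ passes makes at most $cKN$ unit calls. For $j=\lfloor6cK\rfloor$, this is at most $(j+1)N/6$, and $\Lambda\le2^{6cm}$. Lemma 5 gives circuits of size $2^{O(c)\ell}\operatorname{poly}(\ell)$ for all large $\ell$. For sufficiently small $c$, this again contradicts nonuniform ETH. ∎
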